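# The covering diameter of deep random ReLU networks at every depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network divides its input domain into regions, and covering-based generalization bounds are governed by the largest diameter $\gamma_L$ of a region. Every layer refines the partition, which suggests that depth drives $\gamma_L$ to zero. We determine $\gamma_L$, including its leading constant, for Gaussian networks of width $n\to\infty$ and arbitrary depth $L\le\infty$. On the unit $d$-ball, $\gamma_L\sim 2\pi d\log(nL)/(nL)$ when $L\ll n/\log n$. When $L\gg n/\log n$, the diameter freezes at $\pi d^2(\log n)^2/n^2$, even with infinitely many layers. An explicit function describes the transition. The law extends to connected $d$-dimensional domains in any ambient dimension. As consequences, we obtain the smallest worst-case regression error and the exact classification margin that the partition can resolve. We also show that the finest covering a deep Gaussian network with $\#W$ parameters can produce has order $(\log\#W)^{4/3}\#W^{-2/3}$, attained at depth approximately $1.87\,n/(d\log n)$.

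## 1 Introduction

A generalization bound can be obtained by discretizing the hypothesis class or by discretizing the input domain. In the second approach, a test point is compared with training points in the same cell, and the loss incurred depends on the size of the cells [2]. A ReLU network supplies its own cells, namely the regions on which all activation states are constant. Hwang [1] built regression and classification bounds on the size $\gamma$ of the largest region. For regression, the resulting term is $(K_f+K_{\mathcal M})\gamma$, where $K_f$ and $K_{\mathcal M}$ are the Lipschitz constants of the target and the network. The largest region is the relevant one because the bounds are meant to hold for every input distribution.

In this view, additional layers help because they reduce $\gamma$. The layers proposed in [1] are computed polytope by polytope, and that paper asks which efficiently obtainable arrangements of hyperplanes make $\gamma$ decay with the parameter count, and how fast. The natural candidate is the random arrangement from which networks are trained [3]. Its regions have been studied extensively, but through averages, which do not control the largest region.

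We solve the problem for this arrangement. Up to a critical depth, each neuron of a deep network contributes as much to the covering as an independent hyperplane. Beyond that depth, rare input segments contract so quickly that no later neuron ever cuts them, and these segments determine $\gamma$.

### 1.1 Contributions

Define a decreasing function $U$ on $(0,\infty]$ by

$$s=2\omega(2\tan\omega-\omega),\qquad U(s)=\frac1{2(2\sin\omega-\omega\cos\omega)^2},\qquad 0<\omega\le\frac\pi2. \tag{1}$$

It satisfies $U(s)\sim1/s$ as $s\to0$ and $U(\infty)=1/8$. For width $n$ and depth $L$, put

$$N=n\min\{L,n\},\qquad H=d\log N,\qquad \Theta=\frac{\pi H^2}{n^2}\,U\!\Big(\frac{HL}{n}\Big). \tag{2}$$

- On the unit $d$-ball, $\gamma_L/(2\Theta)\to1$ in probability for every sequence of depths (Theorem 4). There are three regimes.

| Depth | Largest diameter of a region |
|---|---|
| $L\ll n/\log n$ | $2\pi d\log(nL)/(nL)$ |
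| $L\sim sn/(2d\log n)$ | $8\pi U(s)\,d^2(\log n)^2/n^2$ |
| $n/\log n\ll L\le\infty$ | $\pi d^2(\log n)^2/n^2$ |

- On any connected $d$-dimensional domain, the largest angular diameter is asymptotic to $\Theta$. The ambient dimension plays no role.

- One random layer gives a diameter of order $\log\#W/\#W$. With two or more layers of equal width, the best exponent is $2/3$. We find the optimal constant and the optimal ratio of depth to width (Corollary 5).

- For predictors that are constant on the regions, $2\Theta$ is the sharp margin threshold for distribution-free classification. It also gives the order of the worst-case regression error that no amount of data removes (Corollary 6).

Section 2 reviews earlier work. Section 3 derives the covering law, apart from the construction of uncut segments in deep networks, which occupies Section 4. Section 5 treats regression and classification, and Section 6 discusses the scope of the results.

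## 2 Related works

A deep network with designed weights can have exponentially many regions [4]. For random weights, Hanin and Rolnick [5, 6] bounded the expected density of regions in terms of the number of neurons and studied the average distance to a region boundary. Kogan et al. [7] and Özkan and Hirsch [8] computed leading terms for the expected number of breakpoints at fixed depth, and [8] also treats the boundary measure. Goujon et al. [9] observed numerically that splitting can saturate with depth. These results do not bound the largest region from above.

For one layer, the question concerns random hyperplane tessellations [10], which Giryes et al. [11] applied to the layers of a network separately. Lybrand et al. [12] bounded the radii of all cells formed by $n$ Gaussian hyperplanes by $O(d\log d\log n/n)$. For $d=L=1$, our theorem is the classical law for the maximal spacing of independent points. We know of no earlier upper bound for deep Gaussian networks that improves in order on what the first layer gives.

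Our analysis draws on the study of signal propagation. The mean effect of a layer on an angle is the kernel of Cho and Saul [13], and its iterates decay like $3\pi/l$ [14]. Fluctuations at finite width were studied by Hanin and Nica [15] for Jacobians and by Jakub and Nica [16] for angles. Matzberger and Prochno [17], who study recovery of an input from the noisy last layer, use the fact that the lengths of two representations fluctuate together. The decorrelation of derivatives at distinct inputs is the gradient shattering of Balduzzi et al. [18]. Lemma 1 proves the versions of these facts that we need.

Two further ideas enter the lower bound. Controlling the logarithm of a weighted count through an overlap comes from directed polymers [19, 20]. Gram–Schmidt orthogonalization for products of Gaussian matrices goes back at least to Newman [21].

## 3 Main results

A *$d$-dimensional domain* is a compact connected subset $\mathcal X$ of the unit ball of $\mathbb R^{d_0}$ with the following property. It carries a probability measure that gives mass between $c_0r^d$ and $C_0r^d$ to every ball of radius $r\le1$ centered in $\mathcal X$. The numbers $d\ge 1,c_0,C_0$ are fixed, while $d_0$ is arbitrary. The unit $d$-ball is the main example.

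With $\rho$ denoting the ReLU and $|\cdot|$ the Euclidean norm, the network is

$$h_0(x)=\frac{(x,1)}{|(x,1)|},\qquad h_l(x)=\sqrt{2/n}\;\rho\big(W_lh_{l-1}(x)\big). \tag{3}$$

The matrices $W_l$ have $n$ rows and independent standard Gaussian entries. Thus the first layer has Gaussian biases, and later layers have zero biases as in [3]. By homogeneity, the normalizations in (3) do not affect activation states.

Two inputs belong to the same region of the partition $P_L$ if the same neurons in the first $L$ layers have positive pre-activations at both. We allow $L=\infty$. The *covering diameter* $\gamma_L$ is the supremum of $|x-y|$ over pairs in the same region. We write $\theta_L$ for the corresponding supremum of the angle between $h_0(x)$ and $h_0(y)$. This angle lies between $|x-y|/2$ and $|x-y|$, so

$$\theta_L\le\gamma_L\le2\theta_L. \tag{4}$$

In the proofs we identify $\mathcal X$ with $h_0(\mathcal X)$, whose points have nonnegative inner products. We regard the network as a function on $\mathbb R^{d_0+1}$, where the sets of constant activation state are convex cones.

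We first describe how layers transform local geometry (Lemma 1). We then bound $\theta_L$ from above and below (Propositions 2 and 3), and combine the bounds in Theorem 4.

### 3.1 Notation and the contraction profile

Write $\kappa=\log n$. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. All estimates are uniform in the points considered, so polynomially many events of the second kind can be intersected. The notation $\tilde O$ hides factors $n^{o(1)}$. Positive constants $c,C$ may change from line to line and depend on fixed parameters. The first $l$ layers generate the $\sigma$-field $\mathcal F_l$.

By passing to subsequences, we assume that $HL/n\to s\in[0,\infty]$. In all cases $\Theta=n^{o(1)}/N$. If $s=0$, then $L=o(n/\kappa)$ and $\Theta\sim\pi H/N$. If $s>0$, then $N=n^{2-o(1)}$ and $H\sim2d\kappa$.

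For $0<s<\infty$, take $\omega$ from (1), put $a_*=\omega/s$, and define on $[0,s]$

$$\Lambda(t)=2a_*\tan\big(a_*(s-t)\big),\qquad \varphi(t)=-\int_0^t\Lambda .$$

Since $U(s)=2a_*^2/\cos^2\omega$, we have $U(s)e^{\varphi}=-\Lambda'$. Integration gives

$$K_*:=\tfrac12\int_0^s\Lambda^2=2a_*(\tan\omega-\omega),\qquad V_*:=U(s)\int_0^se^\varphi=2a_*\tan\omega,$$

$$K_*+V_*=1,\qquad K_*<\tfrac12,\qquad -U(s)\int_0^s\varphi e^\varphi=2K_*. \tag{5}$$

These quantities have a simple interpretation, which the proofs make precise. There are about $e^H$ candidate segments of length $\Theta$. A segment contracts along the profile $e^{\varphi}$ with probability about $e^{-HK_*}$, and it then avoids every neuron with probability about $e^{-HV_*}$. Only about $e^{H/2}$ segments contract independently of one another, so the inequality $K_*<1/2$ is essential.

### 3.2 Local geometry under random layers

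We call an adapted sequence $\zeta_l$ a *noise* if

$$|\zeta_l|\le C\kappa/\sqrt n,\qquad |\mathbb E[\zeta_l\mid\mathcal F_{l-1}]|\le C/n,\qquad \mathbb E[\zeta_l^2\mid\mathcal F_{l-1}]\le C/n .$$

Freedman's martingale inequality [22] gives, for $t\ge2Ck/n$,

$$\mathbb P\Big(\max_{l\le k}\Big|\sum_{j\le l}\zeta_j\Big|>t\Big)\le2\exp\Big(-\frac{ct^2}{k/n+t\kappa/\sqrt n}\Big). \tag{6}$$

Noises arise as follows. Given the past, let $\bar Y$ be an average of $n$ i.i.d. vectors of bounded dimension with uniformly subexponential coordinates. Let $f$ have bounded first and second derivatives on a ball of fixed radius about $\mathbb E\bar Y$. Bernstein's inequality gives $|\bar Y-\mathbb E\bar Y|\le\kappa/\sqrt n$ w.o.p. By Taylor's formula, $f(\bar Y)-f(\mathbb E\bar Y)$, set to zero outside that event, is a noise. Hence

$$f(\bar Y)=f(\mathbb E\bar Y)+\text{noise}\qquad\text{w.o.p.} \tag{7}$$

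If a degeneracy leaves a noise undefined, we set it to zero.

#### 3.2.1 One frame

A *frame* is an orthonormal pair $(x,v)$, with base point $x$. For a layer $W$, the vectors $g=Wx$ and $\xi=Wv$ are independent standard Gaussians. Let $D$ be the diagonal matrix with entries $\mathbf 1\{g_k>0\}$, and let $n_+$ be its rank. The next frame $(x',v')$ is defined by

$$Dg=Ax',\qquad D\xi=Bv'+Jx',\qquad A,B\ge0. \tag{8}$$

If $A$ or $B$ vanishes, we complete the frame by a fixed rule, and we interpret ratios with denominator $A=0$ as zero. Given $n_+\ge1$, the variables $A\sim\chi_{n_+}$, $B\sim\chi_{n_+-1}$ and $J\sim\mathcal N(0,1)$ are independent. Along the trajectory of one frame, the pairs $(g,\xi)$ of different layers are i.i.d.

The layer is *regular* for the frame if $2n_+/n$, $2A^2/n$ and $2|D\xi|^2/n$ are within $\kappa/\sqrt n$ of one, and $|J|\le\kappa$. This holds w.o.p. Define

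$$\alpha=\log(A/\sqrt{n_+}),\qquad \beta=\log(B/\sqrt{n_+}),\qquad \beta^0=\frac1n\sum_k\mathbf 1\{g_k>0\}(\xi_k^2-1).$$

We set $\beta=0$ on irregular layers, and $\alpha=0$ when the condition on $n_+$ or on $A$ fails. Thus $\alpha$ depends only on $g$. Taylor's formula shows that $\alpha$ and $\beta$ are noises, and

$$\mathbb E[\beta^0\mid g]=0,\qquad \mathbb E(\beta^0)^2=1/n,\qquad \beta=\beta^0+O(\kappa^2/n)\ \text{ on regular layers}. \tag{9}$$

#### 3.2.2 Two points

Let $x,\tilde x$ be unit vectors at angle $\vartheta\in(0,\pi/2]$ and distance $r$. Put $h=\sqrt{2/n}\,\rho(Wx)$, define $\tilde h$ likewise, and put $\mathsf e=(\tilde h-h)/r$. The distance $r'$ between the normalized outputs satisfies

$$\Big(\frac{r'}r\Big)^2=\frac1{|h||\tilde h|}\left(|\mathsf e|^2-\frac{\langle\mathsf e,h+\tilde h\rangle^2}{(|h|+|\tilde h|)^2}\right).$$

All inner products here are averages of the kind required in (7). We have $\mathbb E|h|^2=\mathbb E|\tilde h|^2=1$ and $\mathbb E\langle\mathsf e,h+\tilde h\rangle=0$. The formula $\mathbb E\langle h,\tilde h\rangle=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$ of [13] gives

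$$e^{-2\psi(r)}:=\mathbb E|\mathsf e|^2=1-\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi(1-\cos\vartheta)}\ \ge\ 1-\frac\vartheta\pi .$$

Here $\psi(r)\asymp r$ and $\psi(r)=r/(3\pi)+O(r^2)$. By (7), w.o.p. for all $l\le n$,

$$\log r_l=\log r_{l-1}-\psi(r_{l-1})+\zeta_l \tag{10}$$

with a noise $\zeta_l$. In terms of $S_l=\sum_{j\le l}\zeta_j$, this recursion becomes

$$\frac{e^{S_l}}{r_l}=\frac1{r_0}+\sum_{j<l}e^{S_j}\,\frac{e^{\psi(r_j)}-1}{r_j}. \tag{11}$$

By (6), $\max_{l\le n}|S_l|\le\kappa^{3/4}$ w.o.p. Therefore $r_l=n^{o(1)}/(r_0^{-1}+l)$.

Next compare the variables $\alpha_l,\tilde\alpha_l$ of the two points. Their difference is conditionally symmetric, because $(Wx,W\tilde x)$ is exchangeable. Bernstein's inequality gives, w.o.p.,

$$|A^2-\tilde A^2|\le r\kappa\sqrt n,\qquad |n_+-\tilde n_+|\le\kappa^2\sqrt{nr+1}.$$

Hence $\alpha_l-\tilde\alpha_l=\tilde O((nl)^{-1/2})$ w.o.p. for $l\le n$. Truncation at this level preserves symmetry. Azuma's inequality then bounds all partial sums of the differences by $\tilde O(n^{-1/2})$ w.o.p.

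#### 3.2.3 Two frames

For frames $(x,v)$ and $(\tilde x,\tilde v)$, define

$$a=\langle v,\tilde x\rangle/r,\qquad \tilde a=\langle\tilde v,x\rangle/r,\qquad b=\langle v,\tilde v\rangle .$$

These numbers lie in $[-1,1]$. Put $u=\sqrt{2/n}\,D\xi$ and define $\tilde u$ likewise. Then $\mathbb E|u|^2=1$ and $\mathbb E\langle u,h\rangle=0$. Gaussian integration by parts gives

$$\mathbb E\langle u,\mathsf e\rangle=\Big(1-\frac\vartheta\pi\Big)a,\qquad \mathbb E\langle u,\tilde u\rangle=\Big(1-\frac\vartheta\pi\Big)b+\frac{r^2a\tilde a}{\pi\sin\vartheta}.$$

The vector $v'$ is the normalized component of $u$ orthogonal to $h$, and $a'=(r/r')\langle v',\mathsf e\rangle/|\tilde h|$. Applying (7) to the Gram matrix of $h,\tilde h,\mathsf e,u,\tilde u$, we obtain

$$a'=\Big(1-\frac\vartheta\pi\Big)e^{\psi(r)}a+\text{noise},\qquad b'=\Big(1-\frac\vartheta\pi\Big)b+O(r|a\tilde a|)+\text{noise}. \tag{12}$$

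Both multipliers lie in $[0,e^{-cr}]$.

Fix $\eta\in(0,1/4)$, put $l_0=\lceil n^{1-\eta}\rceil$, and suppose that $r_0\ge n^{-1+2\eta}$. By (6), the partial sums of these noises up to $l_0$ are at most $n^{-\eta/3}$ in absolute value w.o.p. Equation (11) then gives $r_l\asymp1/(r_0^{-1}+l)$ for $l\le l_0$, and $r_{l_0}\sim3\pi/l_0$.

Let $l_*=\lceil n^{1-3\eta/2}\rceil$. The sum of $r_l$ over each of the ranges $[0,l_*)$ and $[l_*,l_0)$ has order $\kappa$. When (12) is iterated, the noises are multiplied by monotone weights in $[0,1]$, so summation by parts bounds their total by $Cn^{-\eta/3}$. The first recursion gives $|a_l|,|\tilde a_l|\le n^{-c}$ on $[l_*,l_0]$. The second, started at $l_*$, gives $|b_{l_0}|\le n^{-c}$. We have proved the following.

**Lemma 1.** *Consider two frames whose base points are distinct and have nonnegative inner product. The following hold w.o.p.*

*(i) $r_l=n^{o(1)}/(r_0^{-1}+l)$ for all $l\le n$.*

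*(ii) $\sum_{j\le l}(\alpha_j-\tilde\alpha_j)=\tilde O(n^{-1/2})$ for all $l\le n$.*

*(iii) If $r_0\ge n^{-1+2\eta}$, then $r_{l_0}=(3\pi+o(1))/l_0$ and $|a_{l_0}|,|\tilde a_{l_0}|,|b_{l_0}|\le n^{-c}$.* ∎

### 3.3 Upper bound on the covering diameter

Assume first that $s<\infty$, so that $L\le Cn/\kappa$. Fix $\epsilon>0$, put $r_0=(1+2\epsilon)\Theta$, and let $\eta>0$ be small.

#### 3.3.1 Reduction to finitely many pairs

For $x,y\in\mathcal X$ with $|x-y|\ge r_0$, let $y^-$ be the point at distance $r_0$ from $x$ on the arc from $x$ to $y$. If $x$ and $y$ have the same activation states, so does $y^-$, by convexity.

At each dyadic scale $R\ge r_0$, the pairs with $R\le|x-y|<2R$ can be approximated by $C(n^\eta/r_0)^dn^{\eta d}$ such pairs, to within $n^{-\eta}r_0$ in $x$ and $n^{-\eta}R$ in $y$. Shorten these pairs as above. We obtain a deterministic family $\mathcal N$ that approximates every pair $(x,y^-)$ to within $\delta=Cn^{-\eta}r_0$, with

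$$|\mathcal N|\le e^Hn^{2\eta d+o(1)}. \tag{13}$$

We also need a modulus of continuity. For real $t,t'$,

$$(\rho(t)-\rho(t'))^2+(\rho(-t)-\rho(-t'))^2\le(t-t')^2 .$$

Thus a layer multiplies a squared distance by an average of $n$ i.i.d. nonnegative variables with mean at most one and bounded moments. For fixed even $q$, the $(q/2)$-th moment of this average is at most $1+C_q/n$. Every pre-activation $z$ in the first $n$ layers therefore satisfies $\|z(x)-z(y)\|_{L^q}\le C_q|x-y|$.

The union of all arcs between points of $\mathcal X$ has covering numbers at most $Ct^{-2d-1}$ at scale $t$. For large $q$, dyadic chaining on this set gives

$$\Big\|\sup_{|x-y|\le\delta}|z(x)-z(y)|\Big\|_{L^q}\le C_q\,\delta^{1-(4d+2)/q}.$$

We have $\delta\ge n^{-3}$, and there are at most $n^2$ neurons. Taking $q$ large, Markov's inequality shows that w.h.p. all these suprema are at most $n^{-\eta/2}r_0$.

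Say that a neuron *firmly separates* a pair if its two pre-activations have opposite signs and absolute values above $n^{-\eta/2}r_0$. It now suffices to show that w.h.p. every pair in $\mathcal N$ is firmly separated.

#### 3.3.2 The probability of escaping separation

Fix a pair in $\mathcal N$. Let $\mathcal R_l$ be the event that both representations after layer $l$ have norm at least $n^{-\eta/8}$ and that $n^{-\eta/8}\le r_l/r_0\le n^{\eta/8}$. By (7), the logarithm of each norm is w.o.p. a sum of noises. By (6) and Lemma 1(i), all $\mathcal R_l$ with $l\le L$ hold w.o.p., and on these events $\sum_{l<L}\psi(r_l)=o(1)$.

A neuron gives opposite signs with probability $\vartheta/\pi$. On $\mathcal R_{l-1}$, the probability that one of its two pre-activations is too small is $O(n^{-3\eta/8}r_0)=o(r_{l-1})$. Each neuron of layer $l$ therefore firmly separates the pair with conditional probability at least $(1-o(1))r_{l-1}/\pi$, independently of the others in that layer.

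Suppose that $s=0$. Since $L=o(n/\kappa)$, equations (6) and (10) give $r_l\ge(1+\epsilon)\Theta$ for all $l\le L$ w.o.p. The pair escapes firm separation with probability at most $e^{-(1+\epsilon-o(1))H}$. For small $\eta$, this can be summed over (13).

Suppose now that $0<s<\infty$. Let $\alpha_l$ belong to the first point of the pair. With $\zeta_l$ from (10), put

$$\hat\beta_l=\zeta_l+\alpha_l,\qquad \Phi_l=\sum_{j\le l}\hat\beta_j .$$

For one reference point of $\mathcal X$, (6) gives $\max_{l\le L}|\sum_{j\le l}\alpha_j|\le\kappa^{-1/4}$ w.h.p. Lemma 1(ii) transfers this estimate, up to $\tilde O(n^{-1/2})$, to all first points of $\mathcal N$. Hence there is a single event $\mathcal E$ of probability $1-o(1)$ on which, for all pairs and all $l\le L$, the events $\mathcal R_l$ hold and

$$r_l=(1+o(1))\,r_0e^{\Phi_l}. \tag{14}$$

On $\mathcal R_{l-1}$, the noise $\hat\beta_l$ has conditional second moment $(1+o(1))/n$. To see this, write the current second point as $x\cos\vartheta+v\sin\vartheta$, where $\vartheta\le n^{-3/2}$. Outside an event of probability $O(n^{-1/2})$, the layer is regular and gives both points the same activation states. Then $\tan\vartheta'=B\tan\vartheta/(A+J\tan\vartheta)$, so $\hat\beta_l=\beta+O(\vartheta)$. The claim follows from (9) and the bound $|\hat\beta_l|\le C\kappa/\sqrt n$.

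Define

$$\varphi_l=\varphi(sl/L),\qquad p_l=\frac{n\Theta}{\pi}e^{\varphi_{l-1}},\qquad \lambda_l=\sum_{j=l+1}^Lp_j=H\big(\Lambda(sl/L)+o(1)\big).$$

Since $e^{-\lambda_l\hat\beta_l}=1+o(1)$ uniformly, on $\mathcal R_{l-1}$ we have

$$\mathbb E\big[e^{-\lambda_l\hat\beta_l}\mathbf 1\{\text{no firm separation in layer }l\}\mid\mathcal F_{l-1}\big]\le1+\frac{(1+o(1))\lambda_l^2}{2n}+\frac{C\lambda_l}n-(1-o(1))\frac{nr_{l-1}}\pi .$$

Put $\Omega=\sum_{l\le L}\big(-\lambda_l\hat\beta_l+(1-o(1))nr_{l-1}/\pi\big)$, with the same deterministic $o(1)$ as in the last term above. Iteration gives

$$\mathbb E\big[e^\Omega\,\mathbf 1\{\text{no firm separation, and all }\mathcal R_l\text{ hold}\}\big]\le e^{H(K_*+o(1))}.$$

On $\mathcal E$, we use (14), the inequality $e^t\ge1+t$, and the identity $\sum_lp_l\Phi_{l-1}=\sum_l\lambda_l\hat\beta_l$. Together with (5), they give

$$\begin{aligned}\Omega&\ge-\sum_l\lambda_l\hat\beta_l+(1+\epsilon)\sum_lp_le^{\Phi_{l-1}-\varphi_{l-1}}\\&\ge\sum_lp_l\big(1+\log(1+\epsilon)-\varphi_{l-1}\big)=H\big(V_*+V_*\log(1+\epsilon)+2K_*+o(1)\big).\end{aligned}$$

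By Markov's inequality and $K_*+V_*=1$, the probability that $\mathcal E$ holds and the pair escapes firm separation is at most $e^{-H(1+V_*\log(1+\epsilon)-o(1))}$. For small $\eta$, this too can be summed over (13).

Finally, let $s=\infty$. Since $\theta_L$ is nonincreasing in $L$, we may apply the preceding case at depth $\lfloor s'n/(2d\kappa)\rfloor$ and then let $s'\to\infty$.

**Proposition 2.** *For every $\epsilon>0$ and every sequence of depths, $\theta_L\le(1+\epsilon)\Theta$ w.h.p.* ∎

### 3.4 Lower bound on the covering diameter

Fix $\epsilon\in(0,1/4)$, put $\tau=(1-2\epsilon)\Theta/2$, and let $\eta>0$ be small. The *segment* of a frame $(x,v)$ is $\{x+tv:|t|\le\tau\}$. It is *uncut* if all activation states are constant on it.

Two frames are *near* if their initial base points are at distance less than $n^{-1+2\eta}$, and *far* otherwise. In particular, each frame is near itself. A deterministic family $I$ of frames is *admissible* if:

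- its base points have nonnegative inner products and mutual distances at least $n^\eta/N$;
- $|I|\ge c(N/n^\eta)^d$;
- the fraction of ordered pairs that are near is at most $Cn^{-(1-2\eta)d}$.

#### 3.4.1 A sufficient condition for an uncut segment

Along the trajectory of a frame, put

$$\sigma_l=\prod_{j\le l}\frac{B_j}{A_j},\qquad u_l=\sum_{j\le l}\sigma_{j-1}\frac{J_j}{A_j}.$$

If the segment is uncut through layer $l$, induction using (8) gives

$$h_l(x+tv)=|h_l(x)|\,\big((1+tu_l)x_l+t\sigma_lv_l\big).$$

Consequently, neuron $k$ of the next layer can cut the segment only if

$$(1-\tau|u_l|)\,|g_k|\le\tau\sigma_l|\xi_k|. \tag{15}$$

A *schedule* consists of a depth $L_1\le\min\{L,n\}$ and numbers $\lambda_1,\dots,\lambda_{L_1}\ge0$. From now on, we use the notation

$$\phi_l=-\frac1n\sum_{j\le l}\lambda_j,\qquad \bar\theta_l=(1-\epsilon)\Theta e^{\phi_{l-1}},\qquad p_l=\frac{n\bar\theta_l}\pi .$$

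A neuron of layer $l$ *hits* the frame if $|g_k|\le\tan(\bar\theta_l/2)|\xi_k|$. This has probability exactly $\bar\theta_l/\pi$. The frame is *typical* through layer $l$ if

$$\Big|\sum_{j\le k}\beta_j-\phi_k\Big|\le\eta\quad\text{and}\quad\Big|\sum_{j\le k}\alpha_j\Big|\le\eta\qquad\text{for all }k\le l .$$

A *survivor* is a frame that is regular, typical and never hit through layer $L_1$. For a survivor, $\sigma_l\le e^{\phi_l+2\eta}$ and $\tau|u_l|\le C\tau L_1\kappa/\sqrt n=o(1)$. If $e^{2\eta}(1-2\epsilon)<1-\epsilon$, then (15) would imply a hit. Thus the segment of a survivor is uncut through layer $L_1$.

Call two frames *separated* at layer $l$ if $n^{\eta/2}/N\le r_l\le\sqrt2$. By Lemma 1(i), all distinct frames of $I$ remain separated through $L_1$ w.o.p. For separated frames, the joint density of $(g_k,\tilde g_k)$ is at most $C/r_l$, and $|\xi_k|,|\tilde\xi_k|\le\kappa$ w.o.p. Hence

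$$\mathbb P(\text{a given neuron of layer }l+1\text{ hits both frames}\mid\mathcal F_l)\le\frac{C\kappa^2\Theta^2}{r_l}\le\frac{n^{-c}}N. \tag{16}$$

#### 3.4.2 Existence of a survivor

If $s=0$, take $L_1=L$ and $\lambda_l=0$. By (6), all frames are regular and typical w.o.p. Each frame avoids all hits with probability

$$p=(1-\bar\theta_1/\pi)^N=e^{-(1-\epsilon+o(1))H},$$

so $p|I|\to\infty$ for small $\eta$. By (16), two distinct frames both avoid all hits with probability at most $(1+o(1))p^2$. Chebyshev's inequality now gives a survivor w.h.p.

If $s>0$, survivors must contract at an atypical rate, and their contractions are correlated. Section 4 treats this case and completes the proof of the following statement.

**Proposition 3.** *Fix $\epsilon\in(0,1/4)$ and $s\in[0,\infty]$, and let $\eta$ be sufficiently small. For every admissible family, w.h.p. the segment of some frame is uncut by all $L$ layers.*

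### 3.5 The covering law and network parameters

Choose a maximal $3n^\eta/N$-separated subset of $\mathcal X$. By connectedness, each chosen point has a partner in $\mathcal X$ at angle $2\arctan\tau$. Take the frame at the midpoint of the arc joining them, directed along the arc. The volume bounds for $\mathcal X$ show that these frames form an admissible family. Proposition 3 gives $\theta_L\ge(1-2\epsilon-o(1))\Theta$ w.h.p.

On the unit $d$-ball, we can instead take base points from a grid in the shell $1-2\epsilon\le|x|\le1-\epsilon$, with radial directions. The distance from the origin is the tangent of the polar angle of $h_0(x)$. An uncut segment therefore corresponds to an input segment of Euclidean length $2\tau(1+|x|^2+o(1))$. We combine these facts with Proposition 2 and (4), and let $\epsilon\to0$.

**Theorem 4.** *Let $\mathcal X$ be a $d$-dimensional domain, and let $L=L(n)\in\{1,2,\dots,\infty\}$ be arbitrary. For the network (3), with $\Theta$ defined by (2),*

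$$\theta_L/\Theta\longrightarrow1\quad\text{in probability as }n\to\infty .$$

*If $\mathcal X$ is the unit $d$-ball, then also*

$$\gamma_L/(2\Theta)\longrightarrow1\quad\text{in probability}.$$

*In particular, on the unit $d$-ball, $\gamma_\infty\sim\pi d^2(\log n)^2/n^2$ in probability.* ∎

On the unit $d$-ball, the network has $\#W=n(d+1)+(L-1)n^2$ parameters. If $0<s<\infty$, then $n^3\sim H\,\#W/s$ and $H\sim\frac{2d}3\log\#W$. Therefore

$$2\Theta\sim2\pi\Big(\frac23\Big)^{4/3}s^{2/3}U(s)\,\frac{(d\log\#W)^{4/3}}{\#W^{2/3}} .$$

If $2\le L<\infty$ and $s$ is $0$ or $\infty$, the ratio of $\Theta$ to the last fraction tends to infinity. For $s=0$ it has order $(n/(L\kappa))^{1/3}$. For $s=\infty$ we have $\Theta\asymp\kappa^2/n^2$ and $\#W\gg n^3/\kappa$.

By (1), minimizing $s^{2/3}U(s)$ amounts to minimizing $\omega/[\cos\omega\,(2\sin\omega-\omega\cos\omega)^2]$. Differentiation shows that the unique minimizer solves $\tan\omega_*=3\omega_*/2$. It gives $s_*=4\omega_*^2\approx3.74$.

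**Corollary 5.** *On the unit $d$-ball, the following hold in probability as $n\to\infty$.*

*(i) If $L=1$, then $\gamma_L\sim2\pi d(d+1)\log\#W/\#W$.*

*(ii) If $2\le L<\infty$, then*

$$\gamma_L\ge(c_*-o(1))\frac{(d\log\#W)^{4/3}}{\#W^{2/3}},\qquad c_*=2\pi(2/3)^{4/3}s_*^{2/3}U(s_*)\approx3.66 .$$

*Asymptotic equality holds exactly when $L\sim s_*n/(2d\log n)$.* ∎

## 4 Uncut segments in deep networks

We now prove Proposition 3 for $s>0$. We give each frame a weight that rewards contraction and vanishes after a hit. We then show that the total weight exceeds what atypical frames can supply. The main step is to prove that the weight does not concentrate on frames with similar directions.

### 4.1 The schedule and the weights

Put $\lambda_l=0$ for $l\le l_0=\lceil n^{1-\eta}\rceil$. For $l_0<l\le L_1$, use

$$\begin{aligned}s<\infty:&\quad L_1=L,&\lambda_l&=H\Lambda(sl/L)+\kappa^{0.95};\\ s=\infty:&\quad L_1=\min\{L,\lceil3n\kappa^{-0.95}\log\kappa\rceil\},&\lambda_l&=\frac{2H}{4(1+\epsilon)+Hl/n}+\kappa^{0.95}.\end{aligned}$$

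In both cases $\lambda_l$ is nonincreasing on $(l_0,L_1]$, and on this range

$$\kappa^{0.95}\le\lambda_l\le C\kappa,\qquad L_1\le n\kappa^{-0.9},\qquad |\phi_{L_1}|\le4\log\kappa. \tag{17}$$

Moreover, $e^{\phi_{L_1}}\le2\kappa^{-3}$ whenever $L_1<L$.

Let $K=\sum_l\lambda_l^2/(2n)$ and $V=\sum_lp_l$. For $s<\infty$, Riemann sums give $K/H\to K_*$ and $V/H\to(1-\epsilon)V_*$. For $s=\infty$, they give $K/H\to1/(2+2\epsilon)$ and $V/H\le(1-\epsilon^2)/2+o(1)$. By (5), there is $c_1>0$, independent of $\eta$, such that for large $n$

$$e^K\le n^{d-c_1},\qquad e^{K+V}\le n^{2d-c_1}. \tag{18}$$

Let $\mathcal H_{i,l}$ be the event that layer $l$ hits frame $i$. Its probability is $p_l+O(p_l^2)$, and $p_l\le C\kappa^2/n$. For distinct separated frames, (16) gives

$$\mathbb P(\mathcal H_{i,l}\cap\mathcal H_{j,l}\mid\mathcal F_{l-1})\le n^{-1-c}. \tag{19}$$

Define

$$F_{i,l}=\frac{e^{-\lambda_l\beta_{i,l}}}{\Xi_l}\,\mathbf 1\{\text{layer }l\text{ is regular for }i\text{ and does not hit }i\},$$

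where the deterministic number $\Xi_l$ makes the mean equal to one. Expanding the exponential and using (9), we find

$$\Xi_l=1+\frac{\lambda_l^2}{2n}-p_l+O\Big(\frac{\lambda_l}n+n^{-4/3}\Big), \tag{20}$$

$$\big\|F_{i,l}-1+\lambda_l\beta^0_{i,l}+\mathbf 1_{\mathcal H_{i,l}}\big\|_{L^2}=\tilde O(1/n). \tag{21}$$

Also, $|F_{i,l}-1|\le n^{-1/3}$ whenever $F_{i,l}\ne0$. These statements hold conditionally on the past. The processes

$$M_i(l)=\prod_{j\le l}F_{i,j},\qquad Z_l=\frac1{|I|}\sum_iM_i(l)$$

are nonnegative martingales with mean one.

Under the measure with density $M_i(L_1)$, the layer variables of frame $i$ remain independent. By (9) and (21), $\beta_{i,l}$ has mean $-\lambda_l/n+O(1/n)$ and $\alpha_{i,l}$ has mean $O(1/n)$ under this measure. Thus $\beta_{i,l}+\lambda_l/n$ and $\alpha_{i,l}$ are noises for it. By (6) and (17), it gives probability at most $4e^{-c\kappa^{0.9}}$ to the event that frame $i$ is atypical.

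Let $Z_l^{\rm at}$ be the part of $Z_l$ contributed by frames that are not typical through layer $l$. It is a nonnegative submartingale with final mean at most $4e^{-c\kappa^{0.9}}$. Doob's inequality gives, w.h.p.,

$$\max_{l\le L_1}Z_l^{\rm at}\le e^{-2\kappa^{0.8}}. \tag{22}$$

To obtain a survivor, it therefore suffices to prove that $Z_{L_1}\ge e^{-\kappa^{0.8}}$ w.h.p.

### 4.2 Near pairs carry little weight

Put $T_j(l)=e^{p_1+\dots+p_l}\mathbf 1\{j\text{ is not hit through layer }l\}$. For a typical frame, summation by parts gives

$$-\sum_{k\le l}\lambda_k\beta_{j,k}\le\sum_{k\le l}\frac{\lambda_k^2}n+2\eta\max_k\lambda_k .$$

Together with (20), this yields $M_j(l)\le e^Kn^{C\eta}T_j(l)$, with $C$ independent of $\eta$.

For distinct separated frames, (19) and the lower bound on nonzero $F_{i,l}$ give

$$\mathbb E\big[F_{i,l}(1-\mathbf 1_{\mathcal H_{j,l}})\mid\mathcal F_{l-1}\big]\le1-p_l+n^{-1-c}.$$

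Thus $M_i(l)T_j(l)$, set to zero after separation fails and divided by $(1+2n^{-1-c})^l$, is a supermartingale. For $i=j$ we use $M_iT_i\le e^VM_i$.

Apply the maximal inequality to the sum of these supermartingales over near pairs, and to $Z_l$. For small $\eta$, (18) gives, w.h.p. for all $l\le L_1$,

$$\frac1{|I|^2}\sum_{i,j\text{ near}}M_i(l)M_j(l)\le Z_lZ_l^{\rm at}+n^{C\eta}\big(e^Kn^{-d}+e^{K+V}n^{-2d}\big)\le Z_lZ_l^{\rm at}+n^{-c}.$$

Define normalized weights $m_i(l)=M_i(l)/(|I|Z_l)$, and let $\nu_l=\sum_{i,j\text{ near}}m_i(l)m_j(l)$. By (22), w.h.p. for all $l\le L_1$,

$$Z_l\ge e^{-\kappa^{0.8}}\quad\Longrightarrow\quad\nu_l\le2e^{-\kappa^{0.8}}. \tag{23}$$

### 4.3 Far frames do not align

Fix $q=2000$. Consider $q$ pairwise far frames, relabeled so that their current values are $(x_k,v_k)$ for $1\le k\le q$. Put

$$E_k=\operatorname{span}(x_1,\dots,x_q,v_1,\dots,v_{k-1}),\qquad \delta_k=\operatorname{dist}(v_k,E_k),\qquad \Delta=\prod_k\delta_k\le1 .$$

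At layer $l_0$, consider the unit vectors $x_1$, the $(x_k-x_1)/|x_k-x_1|$ for $k\ge2$, and $v_1,\dots,v_q$. By Lemma 1(iii), their Gram matrix tends to the positive definite matrix with diagonal blocks $1$, $\frac12(\mathrm{Id}+\mathbf 1\mathbf 1^{\mathsf T})$ and $\mathrm{Id}$. Each $v_k$ has inner product $O(n^{-c})$ with every other vector in the list. Hence

$$\Delta_{l_0}\ge1-n^{-c}\qquad\text{w.o.p.} \tag{24}$$

We claim that, when the frames are pairwise separated and $\Delta_{l-1}>0$,

$$\mathbb E\Big[\Big(\frac{\Delta_l}{\Delta_{l-1}}\Big)^{-\lambda_l}\prod_kF_{k,l}\;\Big|\;\mathcal F_{l-1}\Big]\le1+\frac{C\lambda_l}n+n^{-1-c}. \tag{25}$$

For $\lambda_l=0$, the factor involving $\Delta$ is omitted, no condition on $\Delta$ is needed, and the claim follows from (19), (20) and inclusion–exclusion.

Let $\lambda=\lambda_l>0$, and use primes for values after the layer $W$. Reveal $W$ successively on $E_1,E_2,\dots$. Its restriction to $E_k$ determines $E_k'$, the matrix $D_k$ of frame $k$, and its rank $n_k$. Given this restriction, $Wv_k$ is a fixed vector plus $\delta_k$ times a standard Gaussian vector.

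If $n_k\ge n/3$, let $\Pi$ project onto a subspace of dimension $n_k-2q$ that lies in the range of $D_k$ and is orthogonal to $E_k'$. By (8),

$$B_k\delta_k'=\operatorname{dist}(D_kWv_k,E_k')\ge|\Pi Wv_k| .$$

A noncentral chi variable stochastically dominates the central one. Thus $B_k\delta_k'/\delta_k$ conditionally dominates $\chi_{n_k-2q}$. Applying this successively in $k$, we see that

$$\Psi=\mathbf 1\{\min_kn_k\ge n/3\}\prod_k\Big(\frac{B_k\delta_k'}{\delta_k\sqrt{n_k}}\Big)^{-\lambda}$$

is stochastically dominated by

$$\tilde\Psi=\mathbf 1\{\min_kn_k\ge n/3\}\prod_k\big(\chi^2_{n_k-2q}/n_k\big)^{-\lambda/2},$$

where the chi-square variables are independent given the ranks.

We have $\mathbb E(\chi_j^2)^{-\lambda/2}=2^{-\lambda/2}\Gamma(\frac{j-\lambda}2)/\Gamma(\frac j2)$. Each factor of $\tilde\Psi$ therefore has conditional mean $\exp(\lambda^2/(4n_k)+O(\lambda/n))$. Since $n_k=n/2+O(\kappa\sqrt n)$ w.o.p.,

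$$\mathbb E\tilde\Psi=1+\frac{q\lambda^2}{2n}+O(\lambda/n).$$

Also, $\tilde\Psi\ge t_n:=1-n^{-1/3}$ w.o.p. Let $\mathcal H$ be the event that some of the $q$ frames is hit. By (19), $\mathbb P(\mathcal H)\ge qp_l-n^{-1-c}$. It follows that

$$\mathbb E[\Psi\mathbf 1_{\mathcal H^c}]\le\mathbb E(\tilde\Psi-t_n)_++t_n\mathbb P(\mathcal H^c)\le1+\frac{q\lambda^2}{2n}-qp_l+O\Big(\frac\lambda n+n^{-1-c}\Big).$$

The variable in (25) is at most $\Xi_l^{-q}\Psi\mathbf 1_{\mathcal H^c}$, so (20) proves the claim. The argument also shows that $\Delta$ almost surely stays positive while the weights are positive.

For $l_0\le l<L_1$, define

$$Y_l=\frac1{|I|^q}\sum_{i_1,\dots,i_q\text{ pairwise far}}\Delta_l^{-\lambda_{l+1}}\prod_kM_{i_k}(l).$$

Discard a tuple if (24) fails or after separation fails. W.o.p. nothing is discarded. For the remaining sum, (24) and the case $\lambda_l=0$ of (25) bound the mean at $l_0$ by $2$. Since $\Delta\le1$ and $\lambda_{l+1}\le\lambda_l$, (25) makes this sum a supermartingale after division by a deterministic factor. By (17), that factor is at most $\kappa^C$. Consequently, w.h.p.,

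$$\max_{l_0\le l<L_1}Y_l\le e^{\kappa^{0.6}}. \tag{26}$$

We convert (26) into a bound on alignment. At layer $l$, put

$$\Sigma_l=\sum_im_i\,v_iv_i^{\mathsf T},\qquad R_l=\operatorname{tr}\Sigma_l^2=\sum_{i,j}m_im_j\langle v_i,v_j\rangle^2 .$$

Sample $q$ frames independently with probabilities $m_i$, and write $\operatorname{Av}$ for the average over this sample. Let $S=\sum_{j<k}v_jv_j^{\mathsf T}$. The projection onto the range of $S$ dominates $2tS-t^2S^2$ for every real $t$. Moreover,

$$\operatorname{Av}[v_k^{\mathsf T}Sv_k]=(k-1)R_l,$$

$$\operatorname{Av}[v_k^{\mathsf T}S^2v_k]=(k-1)R_l+(k-1)(k-2)\operatorname{tr}\Sigma_l^3\le(k-1)R_l\big(1+q\sqrt{R_l}\big).$$

Taking $t=1/(1+q\sqrt{R_l})$ gives $\operatorname{Av}[1-\delta_k^2]\ge(k-1)R_l/(1+q\sqrt{R_l})$.

We have $\log(1/\delta_k)\ge(1-\delta_k^2)/2$, and the sample fails to be pairwise far with probability at most $q^2\nu_l$. Jensen's inequality now gives

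$$\lambda_{l+1}\left(\frac{q(q-1)R_l}{4(1+q\sqrt{R_l})}-q^3\nu_l\right)\le\operatorname{Av}\big[\mathbf 1_{\rm far}\log\Delta_l^{-\lambda_{l+1}}\big]\le\log\big(1+Y_l/Z_l^q\big).$$

Suppose that $Z_l\ge e^{-\kappa^{0.8}}$ and that (23) and (26) hold. The right side is $O(\kappa^{0.8})$, while $\lambda_{l+1}\ge\kappa^{0.95}$. Hence $R_l=o(1)$, and $1+q\sqrt{R_l}\le2$ for large $n$. We conclude that, w.h.p. for all $l_0\le l<L_1$,

$$Z_l\ge e^{-\kappa^{0.8}}\quad\Longrightarrow\quad\lambda_{l+1}R_l\le\frac8{q-1}\Big(\kappa^{0.6}+\log_+\frac1{Z_l}\Big). \tag{27}$$

### 4.4 The total weight stays large

Let $X_l=Z_l/Z_{l-1}-1=\sum_im_i(l-1)(F_{i,l}-1)$. Let $l^\dagger$ be the first layer $l\le L_1$ at which one of the following occurs, and put $l^\dagger=\infty$ if there is none.

- (a) Separation, (23) or (27) fails, or $l\ge l_0$ and two base points are more than $n^{-1/2}$ apart.
- (b) $X_l<-1/2$.
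- (c) $Z_l<e^{-\kappa^{0.8}}$.

Cause (a) has probability $o(1)$, by Lemma 1(i) and the preceding subsections. The next estimates are conditional on $\mathcal F_{l-1}$, on the event $l\le l^\dagger$.

Consider the weight that is hit, $Q_l=\sum_im_i\mathbf 1_{\mathcal H_{i,l}}$. By (19) and (23),

$$\mathbb EQ_l^2\le\nu_{l-1}p_l+n^{-1-c}=o(1/n).$$

If the layer is regular for all frames, then $X_l<-1/2$ forces $Q_l>1/3$. Summing over at most $n$ layers shows that cause (b) has probability $o(1)$.

For $l>l_0$, replace the activation indicators in every $\beta_{i,l}^0$ by those of one fixed frame, with current base point $x_*$. For a row $\mathbf w$ of $W_l$, the change in the summand is

$$\big(\mathbf 1\{\langle\mathbf w,x_i\rangle>0\}-\mathbf 1\{\langle\mathbf w,x_*\rangle>0\}\big)\big(\langle\mathbf w,v_i\rangle^2-1\big).$$

It is odd in $\mathbf w$, and by Cauchy–Schwarz its second moment is at most $Cn^{-1/4}$. After the replacement, $\sum_im_i\beta^0_{i,l}$ is an average of $n$ independent copies of $\mathbf 1\{\langle\mathbf w,x_*\rangle>0\}(\mathbf w^{\mathsf T}\Sigma_{l-1}\mathbf w-1)$. This variable has mean zero and variance $R_{l-1}$. Thus

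$$\Big\|\sum_im_i\beta^0_{i,l}\Big\|_{L^2}\le\sqrt{R_{l-1}/n}+Cn^{-5/8}.$$

Combining this with (21) and (27), we obtain

$$\mathbb E[X_l^2\mid\mathcal F_{l-1}]\le\frac{2\lambda_l^2R_{l-1}}n+o(1/n)\le\frac{16\lambda_l}{(q-1)n}\Big(\kappa^{0.6}+\log_+\frac1{Z_{l-1}}\Big)+o(1/n). \tag{28}$$

The same bound holds for $l\le l_0$, where $\lambda_l=0$.

Put

$$G_l=\max_{k\le l\wedge l^\dagger}\Big|\sum_{j\le k}X_j\Big|+\sum_{j\le l\wedge l^\dagger}X_j^2 .$$

Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, we have $\log(1/Z_l)\le G_l$ for $l\le l^\dagger$ as long as (b) has not occurred. The $X_j$ are martingale differences, so Doob's inequality and $2\sqrt t\le 1+t$ give $\mathbb EG_l\le1+2\,\mathbb E\sum_{j\le l\wedge l^\dagger}X_j^2$. By (28), the numbers $f_l=\kappa^{0.6}+\mathbb EG_l$ satisfy

$$f_l\le2\kappa^{0.6}+\frac{32}{q-1}\sum_{j\le l}\frac{\lambda_j}nf_{j-1}.$$

Gronwall's inequality and (17) give

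$$f_{L_1}\le2\kappa^{0.6+128/(q-1)}\le2\kappa^{0.7}.$$

If (c) occurs at $l^\dagger$ without (b), then $G_{L_1}\ge\kappa^{0.8}$. This has probability at most $2\kappa^{-0.1}$. Hence $l^\dagger=\infty$ w.h.p., and $Z_{L_1}\ge e^{-\kappa^{0.8}}$. By (22), a survivor exists w.h.p. This proves Proposition 3 when $L_1=L$.

### 4.5 Infinitely many further layers

Suppose that $L_1<L$. Condition on $\mathcal F_{L_1}$ and choose a survivor. It satisfies

$$\tau\sigma_{L_1}\le C/(n^2\kappa),\qquad \tau|u_{L_1}|=o(1).$$

Its later triples $(A,B,J)$ are i.i.d. The formulas for moments of chi variables give $\mathbb E[B/A\mid n_+]=\mathbf 1\{n_+\ge2\}$ and $\mathbb E|J/A|^{1/2}\le Cn^{-1/4}$. By (9), $\mathbb E(\beta^0-\alpha)^2\ge1/n$, and restricting to regular layers gives $\mathbb E(\sqrt{B/A}-1)^2\ge c/n$. The identity $2\sqrt t=1+t-(\sqrt t-1)^2$ then yields

$$\mathbb E\sqrt{B/A}\le1-c/n .$$

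Put $\bar\sigma_l=\sigma_l/\sigma_{L_1}$. We use subadditivity of the square root, over blocks of $n$ layers in the first sum and over single layers in the second:

$$\mathbb E\Big(\sum_{l\ge L_1}\bar\sigma_l\Big)^{1/2}\le\sum_{j\ge0}e^{-cj}\sqrt n\le C\sqrt n,\qquad \mathbb E\Big(\sum_{l>L_1}\bar\sigma_{l-1}\frac{|J_l|}{A_l}\Big)^{1/2}\le Cn^{3/4}.$$

Thus, w.h.p., $\sum_{l\ge L_1}\bar\sigma_l\le n\sqrt\kappa$ and $\tau|u_l|\le1/2$ for all $l\ge L_1$.

While $\tau|u_l|\le1/2$, the conditional probability that some neuron of layer $l+1$ satisfies (15) is at most $2n\tau\sigma_l$. Sum this bound over the layers for which the running sum of $\bar\sigma$ is at most $n\sqrt\kappa$. The probability that the segment is ever cut is at most

$$o(1)+2n^2\sqrt\kappa\,\tau\sigma_{L_1}=o(1).$$

This completes the proof of Proposition 3. ∎

## 5 Resolution limits for regression and classification

The classification analysis of [1] concerns predictors that are constant on each region of a partition. For $P_L$, these are exactly the predictors that depend on the input only through its activation states. We call them *region-wise*. In this section, the domain is the unit $d$-ball and we have $m$ independent samples $(x_i,f(x_i))$, with $x_i$ drawn from an arbitrary distribution $\mathcal P$.

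Consider the rule $\mathcal M$ that gives each region the label of a training point closest to that region. Let $r(x)$ be the distance from a test point $x$ to the training set. The training point used at $x$ is within distance $\gamma_L+r(x)$ of $x$. Among any $m+1$ points, the open balls whose radii are half the nearest-neighbor distances are disjoint and lie in a ball of radius two. Exchangeability therefore gives $\mathbb E\,r(x)^d\le4^d/(m+1)$. Jensen's and Markov's inequalities turn this into the upper bounds below.

Conversely, choose two points in one region whose distance is arbitrarily close to $\gamma_L$, and let $\mathcal P$ be uniform on them. A region-wise predictor takes the same value at both. For regression, let the target be $K_f$ times the distance from the first point. For classification, give the two points different classes.

**Corollary 6.** *Fix a realization of the network, and recall that $\gamma_L\sim2\Theta$ in probability.*

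*(i) For every $\mathcal P$ and every real-valued $K_f$-Lipschitz target,*

$$\mathbb E|f(x)-\mathcal M(x)|\le K_f\big(\gamma_L+4m^{-1/d}\big).$$

*For every region-wise learning rule and every $m$, the supremum of this error over $\mathcal P$ and $f$ is at least $K_f\gamma_L/2$.*

*(ii) Suppose that points of different classes in the support of $\mathcal P$ are at distance at least $\delta$. If $\delta>\gamma_L$, the expected 0/1 error of $\mathcal M$ is at most $4^d/[m(\delta-\gamma_L)^d]$. If $\delta<\gamma_L$, there is such a problem on which every region-wise classifier has error at least $1/2$.* ∎

Additional layers thus improve the distribution-free guarantee until the depth reaches order $n/\log n$. Well beyond that depth, only additional width improves its leading term.

## 6 Discussion

### 6.1 Shallow versus deep networks

Below the critical depth, Theorem 4 depends on the architecture only through the number $nL$ of neurons. A deep network then covers the domain as finely as a single layer with the same number of neurons, including the leading constant, although it uses many more parameters. For the question raised in [1], a single random layer attains the rate $1/\#W$ up to a logarithm, while stacked Gaussian layers of equal and growing width cannot improve on the exponent $2/3$.

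### 6.2 Scope of the results

The theorem concerns fixed intrinsic dimension and growing width. The error terms in the proof decay slowly, and we make no claim about accuracy at moderate widths. The distributions in the lower bounds of Corollary 6 depend on the realized network, as is appropriate for a guarantee that must hold for all distributions at once. Those lower bounds concern region-wise predictors only.

Biases in later layers and training both change the law of the contraction factor $B/A$ in (8), and our proofs cover neither. Since the largest regions of a deep network come from segments that contract, it would be useful to know whether training removes these segments near the data, or only moves them.
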